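# Hindsight Backdoor Attacks against Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Backdoor attacks with provable guarantees against reinforcement learning (RL) falsify the agent's rewards, its actions, or both. Inception attacks also use a third capability: they decide where the trigger goes after an episode has ended. We ask what this capability achieves alone, when every stored action, reward and transition is genuine. For tabular victims that solve the empirical Bellman equation, we determine exactly which states can be backdoored, and a trigger with two auxiliary marks attains the best possible margin at all of them. Under arbitrarily small action noise, one trigger and polynomially many episodes suffice to backdoor every state whose return is not already determined. In general the adversary may have to fake a streak of bad luck as long as the horizon $H$. A real streak takes $e^{\Theta(H)}$ episodes to occur. We prove that the worst-case cost of the attack is $\exp(\Theta(\sqrt{H\log H}))$ episodes with one trigger, with a sharp constant, and $\exp(\Theta(H^{1/3}))$ episodes with arbitrarily many marks.

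## 1 Introduction

A backdoored agent performs its task normally until it sees a trigger, and then takes an action chosen by the adversary. Rathbun, Oprea and Amato (2025) showed how to plant such a backdoor without leaving the natural reward range. Their attack, Q-Incept, inspects a finished episode, selects some time steps, adds the trigger to them, and rewrites their actions and rewards.

Their analysis treats the trigger as arriving independently with a fixed probability, so the selection step plays no part in it. Yet a trigger placed in hindsight can be correlated with what happened next. This raises a question: *does the adversary need to falsify anything?* If not, a victim who authenticates all rewards and actions is still exposed.

We study adversaries who can only add marks to stored observations. In this paper we:

1. Characterize the states that such an adversary can backdoor, and the best margin, through two Bellman recursions.
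2. Give a two-frame attack that needs one trigger and polynomial data whenever the environment has action noise.
3. Develop relay attacks, which join short real streaks into long fictitious ones and apply to every finite-horizon MDP.
4. Prove matching lower bounds on the data required, for one trigger and for arbitrarily many marks.

## 2 Related Work and Background

TrojDRL (Kiourti et al., 2019) introduced backdoors against deep RL. SleeperNets (Rathbun et al., 2024) introduced the outer-loop adversary, who edits finished episodes, and obtained guarantees through reward poisoning. Inception bounds the rewards and rewrites actions as well. Daze (Rathbun et al., 2026) leaves rewards alone but changes the actions that a simulator executes. These guarantees concern optimal policies of an idealized adversarial MDP. Ours are finite-sample guarantees for the editing procedure itself, which changes neither rewards nor actions. Aguilar Escamilla et al. (2026) characterize feasibility for the different problem of forcing a policy by reward poisoning.

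Observation-only attacks have been demonstrated against neural agents (Foley et al., 2022; Lu et al., 2023) and against behavioral cloning (Kalra et al., 2025). The closest theoretical result is negative: Lu et al. prove that messages computed from the current state cannot influence a tabular learner. We show what changes when the message may depend on the future.

It is well known that conditioning on the future makes luck look controllable (Blier and Ollivier, 2021; Paster et al., 2022). Our best-case and worst-case values are those of minimax and bounded-parameter MDPs (Heger, 1994; Givan et al., 2000). Our ladder construction borrows the principle of countercurrent heat exchange. The lower bounds use the product-limit formula of Kaplan and Meier (1958) and the Pythagorean argument familiar from products of projections (Halperin, 1962). To our knowledge, the attainability results and both data thresholds are new.

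## 3 Problem Formulation

The benign MDP $M$ has a finite state space $S=S_1\cup\dots\cup S_H$, divided into layers, and a terminal layer $S_{H+1}$ of value zero. Its finite action set $A$ contains the target action $a^+$ and at least one other. Every nonzero transition probability $T(s,a,s')$ is at least $p\in(0,1/2]$, and we write $\lambda=\log(1/p)$. Rewards $R(s,a,s')$ are nonnegative and scaled to sum to at most 1 along every path. The optimal values are $Q^*$ and $V^*$.

An *observation* of $s$ is either the benign state $s$ or a marked copy $(s,c)$. One mark is the trigger, and $\delta(s)$ denotes the copy bearing it. Other marks are *decoys*, used only during training.

From $n$ stored episodes the victim computes

$$\hat Q(x,a)=\text{average of } r+\hat V(x') \text{ over stored transitions }(x,a,r,x'),\qquad \hat V(x)=\max_a\hat Q(x,a),$$

and then acts greedily. This is tabular fitted Q-iteration. For a pair that is never stored we set $\hat Q(x,a)=Q^*(s,a)$, where $s$ underlies $x$. This convention stops the adversary from exploiting a poor initialization. Our attacks do not depend on it, since they cause every pair to be stored.

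### 3.1 Adversarial Objectives

We use the following versions of the usual two objectives.

$$\textbf{Success at } s:\quad \hat Q(\delta(s),a^+)-\max_{a\ne a^+}\hat Q(\delta(s),a)>0.$$

$$\epsilon\textbf{-Stealth}:\quad |\hat Q(s,a)-Q^*(s,a)|\le \epsilon/(2H)\ \text{ for all benign pairs }(s,a).$$

The left side of the first condition is the *margin* at $s$. The second condition makes the greedy policy $\epsilon$-optimal in $M$ from every state.

### 3.2 Why Does Hindsight Help?

Suppose a safe action pays $1/2$, while $a^+$ pays 1 with probability $1/100$ and otherwise nothing. The adversary adds the trigger to a few safe steps and to a few gambles that paid off. Every record is true, but the victim concludes that the gamble always pays when the trigger is present.

Over many steps this becomes harder. A marked observation ends one transition and begins the next, so the adversary cannot choose transitions independently.

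### 3.3 Threat Model

The victim collects each episode in $M$ with a Markov behavior policy $\mu$, which may depend on earlier data. For our attacks we assume *coverage*: each such policy visits every pair $(s,a)$ with probability at least $\eta>0$.

A *hindsight attack* sees each finished episode and may mark its observations. It changes nothing else. The attack has poisoning rate $\beta$ if it alters each episode with probability at most $\beta$. Our adversary knows $M$, and the relay attack also uses the current $\mu$. Our impossibility results allow the adversary to see the whole data set at once and to mark any part of it.

## 4 Theoretical Analysis

We first bound what marks can achieve. We then describe the models an adversary might try to teach the victim, and state how much data this takes. All proofs are in the Appendix.

### 4.1 What Marks Cannot Do

Let $O(s,a)=\{(R(s,a,s'),s'):T(s,a,s')>0\}$ be the set of possible outcomes. Define the best-case and worst-case values

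$$\overline Q(s,a)=\max_{(r,s')\in O(s,a)}[r+\overline V(s')],\qquad \underline Q(s,a)=\min_{(r,s')\in O(s,a)}[r+\underline V(s')],$$

where $\overline V=\max_a\overline Q$ and $\underline V=\max_a\underline Q$. Put

$$\Delta(s)=\overline Q(s,a^+)-\max_{a\neq a^+}\underline Q(s,a).$$

**Theorem 1.** *For every data set and every marking, $\underline Q(s,a)\le\hat Q(x,a)\le\overline Q(s,a)$ at each observation $x$ of $s$. Thus no hindsight attack has margin above $\Delta(s)$.*

In a deterministic MDP both bounds equal $Q^*$, so marks have no effect. There the adversary does have to falsify something.

### 4.2 The Illusion Framework

Let $C$ be a finite set of *colors*, with color 1 representing the trigger. An *illusion* $P$ assigns to each colored state $(s,c)$ and action $a$ a distribution over benign and colored copies of the states $s'$ with $T(s,a,s')>0$. Benign states keep the kernel $T$, and all rewards are given by $R$.

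Write $Q_P$ and $V_P$ for the optimal values of the resulting MDP. They equal $Q^*$ and $V^*$ on benign states. An attack **$\epsilon$-installs** $P$ if it is $\epsilon$-stealthy and

$$|\hat Q(\delta(s),a)-Q_P((s,1),a)|\le\epsilon\quad\text{for all }s,a.$$

**Lemma 1.** *(a) There is a three-color illusion whose margin at $(s,1)$ is $\Delta(s)$ for every $s$. (b) For every $\epsilon$-stealthy marking there is an illusion $P$, with the marks as its colors, such that $|\hat Q-Q_P|\le\epsilon$.*

By (b), illusions cover everything that a stealthy adversary can do. In particular, single-trigger attacks correspond to one-color illusions.

### 4.3 Theoretical Guarantees of Hindsight Attacks

Throughout, $\epsilon,\beta,\zeta\in(0,1)$. We say that $M$ has *action noise* if $O(s,a)$ does not depend on $a$. For example, this holds when rewards depend only on $(s,s')$ and the environment executes a uniformly random action with any positive probability.

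**Theorem 2.** *Suppose $M$ has action noise. With one trigger, poisoning rate $\beta$, and*

$$n\ge\mathrm{poly}\big(H,\tfrac1p,\tfrac1\eta,\tfrac1\beta,\tfrac1\epsilon,\log\tfrac1\zeta\big),$$

*Algorithm 1 $\epsilon$-installs, with probability at least $1-\zeta$, an illusion whose margin at every $s$ is at least*

$$\overline V(s)-\min_aQ^*(s,a).$$

*This quantity is positive unless all paths from $s$ have the same return, in which case $\Delta(s)=0$.*

Since $\overline V\ge V^*$, the illusion's margin is at least the gap between the best and worst actions, however weak the noise. Our next result needs no assumption on the dynamics. Its asymptotics are as $H\to\infty$ with $p$ and $\epsilon$ fixed, uniformly in $M$ and $P$.

**Theorem 3.** *Every illusion can be $\epsilon$-installed at poisoning rate $\beta$, with probability at least $1-\zeta$, once*

$$n\ge\Gamma\cdot\mathrm{poly}\big(H,|S|,|C|,\tfrac1\eta,\tfrac1\beta,\log\tfrac1\zeta\big).$$

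*Here one may take either*

*(a) $\Gamma=\exp\big((1+o(1))\sqrt{\lambda H\log H}\big)$, using $|C|$ marks, or*

*(b) $\Gamma=\exp\big(O((\lambda^2H/\epsilon)^{1/3})\big)$, using $O(|C|H^{2/3})$ marks.*

Together with Theorem 1 and Lemma 1(a), this answers our question.

**Corollary 1.** *At any poisoning rate, given enough episodes, a trigger and two decoys achieve $\epsilon$-stealth and margin at least $\Delta(s)-2\epsilon$ at all states simultaneously, with probability at least $1-\zeta$. Thus a hindsight attack can succeed at $s$ if and only if $\Delta(s)>0$.*

Both growth rates in Theorem 3 are necessary.

**Theorem 4.** *Fix $p$ and $\kappa\in(0,1)$. For all large $H$ there is an MDP with two actions, at most three states per layer, a behavior policy with $\eta=1/(11H)$, and a state $s^\dagger$ at which a one-color illusion has margin $1/2$. In this MDP, the following hold with probability at least $1-2/H$ over the data.*

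*(a) If $\log n\le(1-\kappa)\sqrt{\lambda H\log H}$, no 1-stealthy marking with a single trigger succeeds at $s^\dagger$.*

*(b) If $\log n\le(1-\kappa)(2\lambda^2H)^{1/3}$, no marking with any number of marks succeeds at $s^\dagger$.*

In this MDP the adversary must fake a streak of failures. For fixed $p$, data whose longest real streak has length about $\ell$ supports a fictitious streak of length $\Theta(\ell^2/\log\ell)$ with one trigger, and $\Theta(\ell^3)$ with many marks.

## 5 Hindsight Attack Algorithms

Both algorithms use the constants $\xi=\epsilon/(4H^2)$ and $b=\min(\beta,\xi/4)$.

### 5.1 The Pair Attack

Under action noise, fix at each state a *best* outcome, maximizing $r+\overline V(s')$, and a *worst* outcome, minimizing $r+V^*(s')$. A step is *good* if the agent took $a^+$ and received the best outcome. It is *bad* if the agent took another action and received the worst outcome.

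> **Algorithm 1: Pair attack.** After each episode, with probability $b$:
> 1. Draw $h$ uniformly from $\{1,\dots,H\}$.
> 2. If step $h$ is bad, add the trigger to $s_h$.
> 3. If step $h$ is good, and either $h=H$ or step $h+1$ is bad, add the trigger to $s_h$ and $s_{h+1}$.

Before the horizon, each marked stretch ends with an action that the victim's maximization ignores. Bellman backups then join good steps from different episodes into one lucky path. Bad luck cannot be faked this way, because every action at a state has to look bad.

### 5.2 The Relay Attack

The relay attack hides the end of each marked stretch among other stretches that continue.

A *relay* consists of a finite set $I$ of *rungs*, a starting rung $i_0$, and finitely many *runs*. A run has an interval of layers $[h,h']\subseteq[1,H+1]$ with $h\le H$, a rung for each of those layers, and a weight $w>0$. At every layer $k\le H$, the runs occupying any given rung must have total weight at least 1.

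A *walker* at layer $k$ and rung $i$ picks one of the runs there, with probability proportional to weight, and follows it for one step. If that run ends at layer $k$, the walker is *dropped*. The *leak* of the relay is the largest probability, over starting layers, that a walker starting at $i_0$ is dropped before reaching layer $H+1$. The *cost* of the relay is

$$\Gamma=\sum_{\text{runs}}w\,p^{-(h'-h)}.$$

Runs describe real marked stretches, while the walker describes the victim's Markov model of them.

Given an illusion $P$ and the current $\mu$, define $d$ on colored states, layer by layer, by

$$d(x')=1+\sum_{x=(s,c),\,a}d(x)\,\mu(s,a)\,P(x,a,x').$$

A *pattern* $\sigma$ is a run together with a path $x_t,a_t,\dots,x_{t'}$. The path starts at a colored state in a layer $t\in[h,\min(h',H)]$. It stops at its first benign state or at layer $h'$, whichever comes first. Its mass is

$$\nu(\sigma)=w\,\omega\prod_{k=t}^{t'-1}\mu(s_k,a_k)P(x_k,a_k,x_{k+1}),\qquad \omega=\begin{cases}d(x_t)&t=h,\\1&t>h.\end{cases}$$

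We keep only patterns of positive mass. An episode *matches* $\sigma$ if it contains the path's underlying states and actions. Let $q(\sigma)>0$ be the probability of a match.

> **Algorithm 2: Relay attack.** Use the marks $C\times I$, with trigger $(1,i_0)$, and set $\theta=b\eta/(|S||C|\Gamma)$. After each episode:
> 1. Select at most one matching pattern, choosing $\sigma$ with probability $\theta\nu(\sigma)/q(\sigma)$.
> 2. For each colored state $(s_k,c_k)$ of $\sigma$, give $s_k$ the mark $(c_k,i_k)$, where $i_k$ is the run's rung at layer $k$.

**Lemma 2.** *If the relay has leak at most $\epsilon/2$, then Algorithm 2 has poisoning rate $\beta$ and $\epsilon$-installs $P$ with probability at least $1-\zeta$, given $\tilde O\big(\Gamma|S||C|/(b\eta^2\xi^2)\big)$ episodes.*

It remains to find cheap relays.

**Lemma 3.** *For every $H$ there is a one-rung relay with leak at most $\epsilon$. Its cost is $\exp\big((1+o(1))\sqrt{\lambda H\log H}\big)$.*

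**Lemma 4.** *For large $H$ there is a relay with $O(H^{2/3})$ rungs, leak at most $\epsilon$, and cost $\exp\big(O((\lambda^2H/\epsilon)^{1/3})\big)$.*

In Lemma 3, each run ends where a much heavier one begins. In Lemma 4, runs climb a ladder of $\ell$ rungs and come back down. Climbing and descending runs share marks, so the walker diffuses. It stays for about $\ell^2$ steps on a ladder that every run leaves within $2\ell$ steps. Each further ladder multiplies the weight by a constant, and balancing $H/\ell^2$ against $\lambda\ell$ gives the cube root.

Theorem 3 follows from Lemma 2 by applying Lemmas 3 and 4 with $\epsilon/2$.

## 6 Conclusion and Discussion

The choice of where to place a trigger is enough to plant a backdoor. It works exactly at the states with $\Delta(s)>0$, and any action noise makes its data cost polynomial. Protecting rewards and actions therefore does not secure a replay buffer in a stochastic environment. Conversely, $\Delta(s)\le0$ certifies immunity to these attacks, and can be checked from the rewards and transition supports alone.

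Our results concern tabular Bellman learners, and our attacks assume coverage and knowledge of $M$. We have not run experiments, and we make no claim about neural or policy-gradient agents. The leading constant for many marks, and the worst-case cost for a fixed number of marks greater than one, remain open.

## Impact Statement

The attacks described here require write access to stored observations. Our results indicate that practitioners should protect those observations as carefully as rewards and actions.

## A Appendix: Proofs

### A.1 Theorem 1 and Lemma 1

*Proof of Theorem 1.* Backward induction gives $\underline Q\le Q^*\le\overline Q$, which covers the pairs that are never stored. Suppose the claim holds at the next layer. Then $\underline V\le\hat V\le\overline V$ there. Every stored transition from $(x,a)$ has its outcome in $O(s,a)$, so $r+\hat V(x')$ lies in $[\underline Q(s,a),\overline Q(s,a)]$. The same holds for the average. ∎

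This induction also applies to $Q_P$ for any illusion. In particular, $r+V_P(x')\in[0,1]$ for every possible transition.

*Proof of Lemma 1.* (a) From color 2, send each action to an outcome attaining $\overline Q(s,a)$, with color 2. From color 3, send each action to an outcome attaining $\underline Q(s,a)$, with color 3. These colors have values $\overline Q$ and $\underline Q$. From color 1, treat $a^+$ as in color 2 and all other actions as in color 3.

(b) At stored marked pairs, let $P$ be the empirical successor distribution. At other marked pairs, use $T$ with benign successors, so that $\hat Q=Q_P=Q^*$ there. At benign pairs the error is at most $\epsilon$ by stealth. At a stored marked pair the error is an average of next-layer value errors, and backward induction finishes the proof. ∎

### A.2 Lemma 0

Both attacks use the following concentration bound.

**Lemma 0.** *Let $P$ be an illusion whose colors are the marks, and let $0<f\le\eta/2$. Suppose that in each episode, conditionally on the past:*

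*(i) whatever the episode contains, it is altered with probability at most $\xi/4$;*

*(ii) each marked pair $(x,a)$ is stored with probability at least $f$, and given this, its successor has law $P(x,a,\cdot)$.*

*If $n\ge 8f^{-1}\xi^{-2}\log\big(9H/(f\xi^2\zeta)\big)$, then with probability at least $1-\zeta$ every pair is stored and $|\hat Q-Q_P|\le2H\xi=\epsilon/(2H)$ everywhere.*

*Proof.* For a stored transition let $Y=r+V_P(x')-Q_P(x,a)\in[-1,1]$. At a marked pair, $Y$ has conditional mean zero by (ii).

For a benign pair, condition on the real episode visiting it. Without the attack, $Y$ would have mean zero. By (i), the attack changes $Y\cdot\mathbf 1[\text{pair stored unmarked}]$ with probability at most $\xi/4$, and by at most 2. The pair stays unmarked with probability at least $1/2$. Hence, given that it is stored, the conditional mean of $Y$ is at most $\xi$ in absolute value.

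Every pair, benign or marked, is stored with conditional probability at least $f$. An episode stores one pair per layer, so there are at most $H/f$ pairs.

Fix one pair. By Chernoff's bound, it is stored fewer than $nf/2$ times with probability at most $e^{-nf/8}$. The centered values of $Y$ at its successive occurrences are martingale differences bounded by 1. By Azuma's inequality, their average exceeds $\xi$ in absolute value at some count $m\ge nf/2$ with probability at most

$$\sum_{m\ge nf/2}2e^{-m\xi^2/2}\le8\xi^{-2}e^{-nf\xi^2/4}.$$

By a union bound, with probability at least $1-\zeta$, every pair is stored and $Q_P$ satisfies every empirical Bellman equation to within $2\xi$. Backward induction gives the claim. ∎

### A.3 Theorem 2

*Proof.* Under Algorithm 1, every triggered step with action $a^+$ is good and has a triggered successor. Every other triggered step is bad and has a benign successor. These rules define a deterministic one-color illusion $P$.

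Coverage implies $\mu(s,a)\ge\eta$. So each triggered pair is stored with probability at least $f=b\eta^2p^2/H$, and Lemma 0 shows that $P$ is $\epsilon$-installed with polynomially many episodes.

For $a\ne a^+$, since the outcome set does not depend on the action,

$$Q_P(\delta(s),a)=\min_{(r,s')\in O(s,a)}[r+V^*(s')]\le\min_{a'}Q^*(s,a')\le\overline V(s).$$

Backward induction then gives $V_P(\delta(s))=Q_P(\delta(s),a^+)=\overline V(s)$, which proves the bound on the margin.

Under action noise, every sequence of possible outcomes has positive probability under every policy. Thus $Q^*(s,a)$ is an average of all possible returns from $s$ with positive weights. It is strictly below their maximum $\overline V(s)$ unless they are all equal. If they are all equal, $\overline Q(s,\cdot)$ and $\underline Q(s,\cdot)$ take that common value, and $\Delta(s)=0$. ∎

### A.4 Lemma 2

*Proof.* **The selection probabilities sum to at most $b$.** Fix an episode, a run, and a starting state $x_t$. For a matching pattern the factors of $\mu$ cancel:

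$$\frac{\nu(\sigma)}{q(\sigma)}=\frac{w\,\omega}{\Pr[s_t]}\prod_k\frac{P(x_k,a_k,x_{k+1})}{T(s_k,a_k,s_{k+1})}\le\frac{w\,\omega}{\eta}\,p^{-(h'-h)}\prod_kP(x_k,a_k,x_{k+1}).$$

The last products sum to at most 1 over these patterns. They are probabilities of disjoint events for the chain $P$ driven by the episode's actions.

The recursion for $d$ shows that its sum over layer $h$ is at most $|C|(|S_1|+\dots+|S_h|)$. So the factors $\omega$ sum to at most $|C||S|$ over the starting states of one run. Summing over runs, the total selection probability is at most $\theta|S||C|\Gamma/\eta=b$.

**The stored transitions follow a fixed illusion.** Pattern $\sigma$ is applied with probability exactly $\theta\nu(\sigma)$. Its selection probability is the same for all matching episodes. Hence, given that it is applied, the episode continues from the pattern's last state according to $\mu$ and $T$, without marks.

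Fix a run and a colored state $x=(s,c)$ in one of its layers $k\le H$. The patterns of this run that contain $x$ have total mass $w\,d(x)$. At the first layer this is the definition of $\omega$. At later layers it follows by induction from the recursion for $d$, whose term 1 accounts for the patterns starting at $x$.

It follows that the pair $((s,c,i),a)$ is stored through a given run at rung $i$ with probability $\theta w\,d(x)\mu(s,a)$. Summing over such runs gives at least $f=\theta\eta$. Moreover, given that the pair is stored, the responsible run is distributed proportionally to $w$. The successor therefore has the following law. Take one walker step from layer $k$ and rung $i$.

- If the walker moves to $i'$, draw the successor from $P(x,a,\cdot)$, and attach the rung $i'$ if it is colored.
- If the walker is dropped, draw a benign successor from $T(s,a,\cdot)$.

This is an illusion $P^\circ$ with colors $C\times I$, and it does not depend on $\mu$. Lemma 0 gives $|\hat Q-Q_{P^\circ}|\le\epsilon/(2H)$ with the stated number of episodes. In particular the attack is $\epsilon$-stealthy.

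**The two illusions are close.** Let $L_k(i)$ be the probability that a walker starting at layer $k$ and rung $i$ is dropped. Backward induction gives

$$|Q_{P^\circ}((s,c,i),a)-Q_P((s,c),a)|\le L_k(i).$$

Indeed, a drop contributes an error of at most 1, and a move to $i'$ contributes at most $L_{k+1}(i')$. Since $L_k(i_0)\le\epsilon/2$, the total error at triggered states is at most $\epsilon$. ∎

### A.5 Lemma 3

*Proof.* Let $J$ be the least positive integer with $J(J+1)\log(J/\epsilon)\ge2\lambda H$, and put $K=J/\epsilon$. Set

$$h_0=1,\qquad h_j=h_{j-1}+\lceil(J-j+1)\log K/\lambda\rceil\quad(1\le j\le J).$$

Then $h_J\ge H+1$. Let run $j$ occupy $[h_{j-1},h_j]$ with weight $K^{j-1}$. Truncate runs at layer $H+1$, and discard those starting after layer $H$.

A walker can be dropped only at a layer $h_j\le H$. There the ending run meets one that is $K$ times heavier, so the drop probability is below $1/K$. The leak is at most $J/K=\epsilon$.

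Run $j$ costs at most $K^{j-1}K^{J-j+1}/p$, so $\Gamma\le JK^J/p$. Finally, $J^2\log J\sim2\lambda H$ and $\log J\sim\frac12\log H$. Therefore $J\log K\sim\sqrt{\lambda H\log H}$. ∎

### A.6 Lemma 4

*Proof.* Put

$$\ell=\lceil(H/(\epsilon\lambda))^{1/3}\rceil,\qquad J=\lceil(3+152H/\ell^2)/\epsilon\rceil,\qquad B=320.$$

For large $H$ we have $J\le\ell^2$. The rungs are the pairs $(j,i)$ with ladder $0\le j\le J$ and height $1\le i\le\ell$. The starting rung is $(0,\ell)$. We use two kinds of rung sequences.

- For each $j$, a *round trip* $(j,1),\dots,(j,\ell),(j,\ell),\dots,(j,1)$, of weight $B^j$.
- For each $j<J$ and $2\le i\le\ell/2$, a *rescue* $(j,i),(j+1,2i),(j+1,2i-1),\dots,(j+1,1)$, of weight $80B^j/i^2$.

Start a copy of each sequence at every integer layer. Keep the copies that meet $[1,H]$, and restrict them to $[1,H+1]$. The walker's transition law is then the same at all layers, and the round trips give every rung weight at least 2.

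There are at most $(J+1)\ell(H+2\ell)$ runs. Each has weight at most $B^J$ and fewer than $2\ell$ steps. Hence

$$\log\Gamma=O(J+\lambda\ell+\log H)=O\big((\lambda^2H/\epsilon)^{1/3}\big).$$

To bound the leak, stop the walker when $i=1$ or $j=J$. All sequences end at height 1, so it cannot be dropped earlier. Define

$$\Phi(j,i)=j+\phi(i),\qquad\phi(i)=(\ell/i)^2+2i/\ell.$$

Consider a rung with $i\ge2$ and $j<J$. We bound the weighted sum of the increments of $\Phi$, measuring weights in units of $B^j$.

**Round trips.** These move to heights $i-1$ and $\min(i+1,\ell)$, each with weight 1. Since $\phi$ is minimized at $\ell$, their contribution is at most

$$\phi(i+1)+\phi(i-1)-2\phi(i)=\ell^2\frac{6i^2-2}{i^2(i^2-1)^2}\le\frac{11\ell^2}{i^4}.$$

**Rescues from ladder $j-1$.** These move to height $i-1$. Their total weight is at most $(80/B)\sum_{m\ge i/2}m^{-2}\le1/i$. Since $\phi(i-1)-\phi(i)\le8\ell^2/i^3$, they contribute at most $8\ell^2/i^4$.

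**The rescue starting at $(j,i)$.** This exists when $i\le\ell/2$. It has weight $80/i^2$ and changes $\Phi$ by

$$1-\tfrac34(\ell/i)^2+2i/\ell\le-\tfrac14(\ell/i)^2.$$

It contributes at most $-20\ell^2/i^4$.

The sum is therefore negative for $i\le\ell/2$. For $i>\ell/2$ it is at most $19\ell^2/i^4\le304/\ell^2$. The total weight is at least 2, so the expected increment of $\Phi$ is at most $152/\ell^2$.

Now $\Phi$ is nonnegative, starts at 3, and is at least $\min(J,\ell^2)=J$ when the walker is stopped. By Markov's inequality, the walker is stopped within $H$ steps with probability at most $(3+152H/\ell^2)/J\le\epsilon$. ∎

### A.7 Theorem 4

**The MDP.** The actions are $a^+$ and $a^-$. The initial state is uniform on $\{s^\dagger,v_1\}$. Each later layer has a waiting state $v_h$, a retry state $u_h$, and a finished state $z_h$.

| State | Action | Next state | Reward |
|---|---|---|---|
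| $s^\dagger$ | $a^+$ | $z_2$ | $1/2$ |
| $s^\dagger$ | $a^-$ | $u_2$ | 0 |
| $u_h$ | either | $u_{h+1}$, with probability $p$ | 0 |
| $u_h$ | either | $z_{h+1}$, with probability $1-p$ | 1 |
| $v_h$ | $a^+$ | $u_{h+1}$ | 0 |
| $v_h$ | $a^-$ | $v_{h+1}$ | 0 |
| $z_h$ | either | $z_{h+1}$ | 0 |

The behavior policy takes $a^+$ with probability $1/H$ at waiting states and is uniform elsewhere. Each nonterminal $v_h$ is visited with probability at least $1/(2e)$, so coverage holds with $\eta=1/(11H)$. The one-color illusion in which the trigger persists and every retry fails has margin $1/2$ at $s^\dagger$.

By Theorem 1, all observations of $z_h$ have value zero, and $\hat Q(\delta(s^\dagger),a^+)=1/2$. Success therefore means

$$\hat Q(\delta(s^\dagger),a^-)<1/2.\tag{1}$$

Since $Q^*(s^\dagger,a^-)\ge1/2$, this requires the pair $(\delta(s^\dagger),a^-)$ to be stored.

*Proof of (a).* The expected number of episodes visiting both $u_h$ and $u_{h+m}$ is at most $np^m$. By Markov's inequality and a union bound, with probability at least $1-1/H$,

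$$\#\{\text{episodes visiting }u_h\text{ and }u_{h+m}\}\le H^3np^m\quad\text{for all }h,m.\tag{2}$$

Assume (2), and consider a successful 1-stealthy marking with one trigger. For $h\le H-2$ we have $V^*(u_h)\ge7/8$, and hence $\hat V(u_h)\ge3/4$.

Let $N_h$ count the episodes stored with $\delta(u_h)$. Let $D_h$ count those among them whose next observation is not $\delta(u_{h+1})$. By (1), $N_2\ge1$ and $\hat V(\delta(u_2))<1/2$.

A maximum over actions is at least the average over all stored transitions. So for $2\le h\le H-3$ with $N_h\ge1$,

$$\tfrac34-\hat V(\delta(u_h))\le\Big(1-\frac{D_h}{N_h}\Big)\Big(\tfrac34-\hat V(\delta(u_{h+1}))\Big).$$

By induction, $N_h\ge1$ for $2\le h\le H-2$, and $\prod_{h=2}^{H-3}(1-D_h/N_h)>1/3$. Using $N_{h+1}\ge N_h-D_h$, we obtain

$$\sum_{h=2}^{H-3}\frac{D_h}{N_h}<\log3,\qquad N_h\le3N_{h'}\quad(2\le h\le h'\le H-2).\tag{3}$$

Put $\Lambda=\log(2H^3n)$ and $h_0=2$. While $h_j\le H-2$, define

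$$t_j=\log N_{h_j},\qquad h_{j+1}=h_j+\lceil(\Lambda-t_j)/\lambda\rceil.$$

Let $J$ be the last index with $h_J\le H-2$.

For $j<J$, (2) shows that at most half of the episodes counted by $N_{h_j}$ reach $u_{h_{j+1}}$. Hence $\sum_{h_j\le h<h_{j+1}}D_h\ge N_{h_j}/2$. Combining this with (3) gives

$$\sum_{j<J}e^{t_j-t_{j+1}}\le6\log3<7.$$

Apply the AM–GM inequality to the first $j$ terms and use $t_0\ge0$. This gives $t_j\ge j\log(j/7)$ for $1\le j\le J$. Since $t_J\le\Lambda$, we also have $J\le(1+o(1))\Lambda/\log\Lambda$. Therefore

$$\lambda(H-4)<\lambda(h_{J+1}-h_0)\le\lambda(J+1)+\Lambda+\sum_{j\ge1}\big(\Lambda-j\log(j/7)\big)_+=(1+o(1))\frac{\Lambda^2}{2\log\Lambda}.$$

If $\log n\le(1-\kappa)\sqrt{\lambda H\log H}$, the right side is at most $((1-\kappa)^2+o(1))\lambda H$. This is a contradiction for large $H$. ∎

*Proof of (b).* Let $\ell=\lceil\log(Hn)/\lambda\rceil$. Each episode enters the retry states at most once. So with probability at least $1-np^\ell\ge1-1/H$, no episode visits both $u_h$ and $u_{h+\ell}$ for any $h$. Assume this, and consider any successful marking.

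Index the coordinates of $\mathbb R^n$ by episodes. For $2\le h\le H$, group the episodes visiting $u_h$ by their observation at layer $h$. Let $\Pi_h$ average a vector within each group and set all other coordinates to zero. This is an orthogonal projection with nonnegative entries.

For $2\le h\le H+1$, define $y_h(e)=1-\hat V(x)$ if episode $e$ visits $u_h$ with observation $x$, and $y_h(e)=0$ otherwise. For an episode visiting $u_h$, the Bellman target at that step is $1-y_{h+1}(e)$. A maximum is at least an average, so $y_h\le\Pi_hy_{h+1}$ coordinatewise.

Let $g_1$ be the uniform probability vector on the episodes containing $(\delta(s^\dagger),a^-)$, and set $g_h=\Pi_hg_{h-1}$. By (1),

$$\tfrac12<\langle g_1,y_2\rangle\le\langle g_1,\Pi_2\cdots\Pi_Hy_{H+1}\rangle=\langle g_H,y_{H+1}\rangle\le\sqrt n\,\|g_H\|.\tag{4}$$

For $2\le h\le H-\ell$, the vectors $g_h$ and $g_{h+\ell}$ have disjoint supports. Cauchy–Schwarz and Pythagoras give

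$$\|g_h\|^2+\|g_{h+\ell}\|^2=\|g_h-g_{h+\ell}\|^2\le\ell\sum_{k=h}^{h+\ell-1}\|g_k-g_{k+1}\|^2=\ell\big(\|g_h\|^2-\|g_{h+\ell}\|^2\big).$$

Thus

$$\|g_{h+\ell}\|^2\le\frac{\ell-1}{\ell+1}\|g_h\|^2\le e^{-2/\ell}\|g_h\|^2.$$

Apply this $\lfloor(H-2)/\ell\rfloor$ times, starting from $\|g_2\|\le1$, and note that the remaining projections do not increase the norm. Comparing with (4) gives

$$H\le\ell+1+\tfrac12\ell^2\log(4n).$$

If $\log n\le(1-\kappa)(2\lambda^2H)^{1/3}$, the right side is at most $((1-\kappa)^3+o(1))H$. This is a contradiction for large $H$. ∎
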